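\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\epsilon}{\varepsilon}

\title{The RIP-1 constant of four and five random observables.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Voroninski \cite{V} proved that the PhaseLift program of \cite{CSV} recovers a pure state in $\C^n$ from a bounded number of Haar distributed observables. One ingredient of the proof is a restricted isometry property of type 1 (RIP-1), which amounts to a lower bound on
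\begin{equation}
\kappa_r=\min\Big\{\frac1r\sum_{k=1}^r\|\diag(U_kHU_k^*)\|_1:\ H=H^*,\ \operatorname{rank}H\le2,\ \|H\|=1\Big\}.
\end{equation}
Here $U_1,\dots,U_r$ are unitary and $\|H\|$ is the operator norm. This constant governs the stability of tomography: the trace distance between two pure states is at most $1/\kappa_r$ times the average $\ell_1$ distance between their outcome distributions.

Contrary to Wright's conjecture, $\kappa_3=0$ for every choice of bases once $n\ge5$ \cite{HMW,CHST}. Four bases can determine all pure states \cite{J}, and generic ones do \cite{MV}, so that $\kappa_4>0$. For Haar bases and large $r$, \cite{V} gives a lower bound close to $2(\sqrt2-1)$. That paper asks how far probabilistic methods can lower $r$, and remarks in passing that the constant for four bases might be very small. We ask how small it actually is. It turns out that the answer can be found up to a polynomial factor.

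\begin{theorem}\label{main}
Let $U_1,\dots,U_5$ be independent and Haar distributed on $\mathbb U(n)$. There are absolute constants $c,C>0$ such that, with probability tending to one as $n\to\infty$,
\[
n^{-C}\Big(\frac4{\pi^2}\Big)^n\le\kappa_4\le n^{C}\Big(\frac4{\pi^2}\Big)^n
\qquad\text{and}\qquad \kappa_5\ge c .
\]
\end{theorem}

The bound on $\kappa_5$ is a short covering argument, and the substance of the theorem is the rate for $\kappa_4$. This rate has a geometric origin. Two states give the same probability to an outcome when their two amplitudes lie on the cone
\[
\cC=\{g\in\C^2:|g_1|=|g_2|\}
\]
over the Clifford torus. In a ball centered at its vertex, this cone has $\pi/2$ times the area of a hyperplane. Each of the $4n$ outcomes contributes one such factor, and there are two more equations than unknowns, so the critical scale $\epsilon$ solves $\epsilon^2(\pi/2)^{4n}=1$.

We know of no earlier estimate of $\kappa_4$ for Haar bases, and of no exact decay rate for complex phase retrieval with the critical number of random measurements. The closest work concerns real signals. Bandeira, Cahill, Mixon and Nelson \cite{BCMN} showed that stability deteriorates for $2n-1$ vectors in $\R^n$, while Gaussian frames of redundancy greater than two are stable. Balan and Wang \cite{BW} conjectured that the deterioration is exponential. Five explicit bases allow stable recovery \cite{CHKST}, with a constant that may depend on the dimension. Optimal condition numbers for low-rank matrices are studied in \cite{SX}. On $L^2(\R)$, stability also costs exactly one more observable than uniqueness \cite{LOPT}.

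Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. We write $a\lesssim b$ if $a\le n^Cb$ for large $n$ with an absolute exponent $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. Elements of $\C^2$ are row vectors. Let $\cV=\{X\in\C^{n\times2}:X^*X=I\}$, with the Frobenius metric and the uniform probability measure $\lambda$. Put
\[
\sigma=\diag(1,-1),\qquad w(G)=\diag(G\sigma G^*)=\big(|G_{i1}|^2-|G_{i2}|^2\big)_{i=1}^n .
\]
On $\cV$ we have $\|w(G)-w(G')\|_1\le3\|G-G'\|_F$. For $\epsilon\le 1$, comparison of volumes in $\R^{4n}$ gives an $\epsilon$-net of $\cV$ with at most $(4/\epsilon)^{4n}$ points.

It is enough to consider pairs of orthogonal states, because
\begin{equation}\label{red}
\kappa_r\le\min_{X\in\cV}\frac1r\sum_{k=1}^r\|w(U_kX)\|_1\le2\kappa_r .
\end{equation}
Indeed, up to sign a minimizer for $\kappa_r$ is $H=X\sigma X^*+\tau x_2x_2^*$, where $X=(x_1,x_2)\in\cV$ and $0\le\tau=\tr H\le\kappa_r$.

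Section 2 proves the lower bounds. For the upper bound we must find a pair of states that all four observables nearly fail to distinguish. For $G,G'\in\cV$, call $Q=G^*G'$ their overlap and put $S=I-Q^*Q$. Let $\cN$ be the group of diagonal and antidiagonal $2\times2$ unitary matrices. We will use the following criterion.

\begin{lemma}\label{crit}
For each $n$, let $\mu$ be a measure of total mass $|\mu|\le1$ on $\{G\in\cV:w(G)=0\}$. Suppose that under $\mu\otimes\mu$ the overlap has a density $f$ with the following properties, for some fixed $q\in(0,1/10]$:

1) $\limsup_n n^{-4}f(Q/\sqrt n)\le\pi^{-4}e^{-\|Q\|_F^2}$, and $f(Q)\le Cn^4e^{-0.8n\|Q\|_F^2}$ when $\|Q\|_F\le q$;

2) when $\|Q\|_F>q$,
\[
f(Q)\lesssim e^{-cn}(\det S)^{3n/4}\|S\|^{-15/2};
\]

3) when $\|S\|\le n^{-5}$, we have $f(Q)=0$ unless $\operatorname{dist}(Q,\cN)\le C\sqrt{n\|S\|}$, and
\[
f(Q)\lesssim (2/\pi)^n(\det S)^{3n/4}\|S\|^{-15/2}.
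\]
Then $\kappa_4\lesssim(4/\pi^2)^n$ with probability at least $|\mu|^8-o(1)$.
\end{lemma}

Section 3 proves this lemma and constructs such measures with mass arbitrarily close to one. Bounds on densities are always meant almost everywhere.

\section{Lower bounds on the RIP-1 constant}

\subsection{Five observables}

Let $G=(x_1,x_2)$ be uniform on $\cV$. The vectors $u,v=(x_1\pm x_2)/\sqrt2$ also form a uniform orthonormal pair, and $w_i=2\re(\bar u_iv_i)$. Condition on $u$ and put $a_i=|u_i|$. The vector $(w_i/2a_i)_i$ is the projection of a uniform point of $S^{2n-3}$ onto a space of dimension $n-1$, identified with $a^\perp\subset\R^n$. Its density is largest at the origin. The map from this vector to $(w_1,\dots,w_{n-1})$ has Jacobian $2^{n-1}\prod_{i=1}^na_i$. Since $(a_i^2)_i$ is uniform on the simplex, the density of $(w_1,\dots,w_{n-1})$ is at most
\[
\frac{\Gamma(n-1)}{\pi^{(n-1)/2}\Gamma(\frac{n-1}2)}\cdot\frac1{2^{n-1}}\cdot\frac{\Gamma(n)\pi^{n/2}}{\Gamma(\frac n2)}=\frac{(n-1)!}2 .
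\]
Hence $\Prob(\|w(G)\|_1\le t)\le(2t)^{n-1}$.

If $\kappa_5\le\epsilon$, then by \eqref{red} some point $X$ of the $\epsilon$-net has $\|w(U_kX)\|_1\le13\epsilon$ for all five $k$. Therefore
\[
\Prob(\kappa_5\le\epsilon)\le(4/\epsilon)^{4n}(26\epsilon)^{5(n-1)},
\]
which is exponentially small when $\epsilon$ is a small enough constant.

\subsection{A determinant built from four unitary matrices}

With four observables we cannot afford to lose a factor $C^n$. We will replace the balls of the net by ellipsoids, whose volumes are controlled by the next lemma.

\begin{lemma}\label{det}
Let $v_1,\dots,v_{4n}$ be the vectors of four independent Haar bases, and let $\Pi_i$ be the orthogonal projection of $\C^{n\times2}\cong\R^{4n}$ onto $\{v_ih:h\in\C^2\}$. Suppose that, given the $v_i$, the rows $\xi_i$ of a real $4n\times4n$ matrix $L$ are independent and have second moment matrices at most $t_i\Pi_i$, with $t_i$ deterministic. Then for all $\eta\ge0$,
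\[
\E\det(LL^T+\eta^2I)\lesssim\Big(\frac{27}{16}\Big)^{4n}\prod_{i=1}^{4n}(t_i+n\eta^2).
\]
\end{lemma}

To prove this, write $\Gram$ for the Gram determinant and expand
\[
\det(LL^T+\eta^2I)=\sum_{J}\eta^{2(4n-|J|)}\Gram(\xi_i:i\in J).
\]
A Gram determinant is a nonnegative quadratic form in each vector, so we may increase the second moments to $t_i\Pi_i$. The coefficient of $\prod_{i\in J}z_i$ in $\det(I+\sum z_iM_i)$ is multilinear in $(M_i)_{i\in J}$, and it equals the Gram determinant when $M_i=\xi_i\xi_i^T$. (This is the identity behind the mixed characteristic polynomials of \cite{MSS}.) Moreover
\[
\textstyle\det_\R(I+\sum z_i\Pi_i)=\det_\C(I+\sum z_iv_iv_i^*)^4 .
\]
Writing $\gamma(J)=\Gram_\C(v_i:i\in J)$, we obtain
\[
\E\big[\Gram(\xi_i:i\in J)\mid v\big]\le\prod_{i\in J}t_i\sum_{J=J_1\sqcup\dots\sqcup J_4}\ \prod_{b=1}^4\gamma(J_b).
\]
Only partitions with all $|J_b|\le n$ contribute.

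Reveal the vectors of $J_b$ one at a time. Suppose $j$ have been revealed, of which $l$ belong to the same basis as the next one. The squared distance from the next vector to their span has law $\operatorname{Beta}(n-j,j-l)$, independently of the past. Its mean is $\frac{n-j}{n-l}\ge\frac1n$ and its $L^4$ norm is at most $\frac{n-j+3}{n-l}$. Thus $\|\gamma(J_b)\|_{L^4}\le\binom{n+3}3\E\gamma(J_b)$, and H\"older's inequality gives
\[
\E\prod_b\gamma(J_b)\lesssim\prod_b\E\gamma(J_b).
\]
Complete each partition of $J$ to a partition of all $4n$ indices into four sets of size $n$. For fixed $J$ this operation is injective, and it decreases the last product by a factor of at most $n^{4n-|J|}$. It remains to show that the sum over complete partitions is $\lesssim(27/16)^{4n}$.

Let $n_{kb}$ be the number of vectors of the $k$th basis in $J_b$. There are polynomially many such arrays, and by Stirling's formula each contributes
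\[
\prod_k\frac{n!}{\prod_bn_{kb}!}\ \prod_b\frac{\prod_k(n-n_{kb})!}{(n!)^3}\lesssim\exp\Big(n\sum_{k,b}\phi(n_{kb}/n)\Big),
\]
where $\phi(a)=(1-a)\log(1-a)-a\log a$ is the function that appears in the Bethe permanent \cite{Vo}. It is concave on $[0,\frac12]$ and nonpositive on $[\frac12,1]$. Its maximum, attained where $a(1-a)=e^{-2}$, is less than $1/6$. Suppose $a_1+\dots+a_4=1$. If all $a_b\le\frac12$, then $\sum\phi(a_b)\le4\phi(\frac14)=\log\frac{27}{16}$. Otherwise $\sum\phi(a_b)<\frac12<\log\frac{27}{16}$. This proves the lemma.

\subsection{Four observables}

We claim that, uniformly in $\epsilon>0$,
\begin{equation}\label{tail}
\Prob(\kappa_4\le\epsilon)\lesssim\epsilon^2(\pi/2)^{4n}.
\end{equation}
This gives the lower bound on $\kappa_4$ in Theorem \ref{main}. We may assume $\epsilon\le n^{-10}$. Put $\eta=n^{-2}$ and $\delta=n\epsilon$, and let $\omega_d$ be the volume of the unit ball of $\R^d$.

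For $X\in\C^{n\times2}$ let $\Phi(X)=(w(U_kX))_{k=1}^4$. If $g_{ki}$ are the rows of $U_kX$, the derivative of $\Phi$ is
\[
L_XY=\big(2\re[(U_kY)_i\,\sigma g_{ki}^*]\big)_{k,i}.
\]
It is linear in $X$ and has norm at most $4\|X\|$. Let $D(X)=\det(L_XL_X^T+\eta^2I)^{1/2}$. Moving $X$ by $O(n^{-3})$ moves each singular value by $O(\eta/n)$, and so changes $D$ by a bounded factor. Both $\Phi$ and $D$ are invariant under right multiplication by diagonal unitary matrices.

Suppose $\kappa_4\le\epsilon$, and take $X_0\in\cV$ with $\|\Phi(X_0)\|_2\le8\epsilon$. We use the standard coordinates
\[
X=(X_0+Y)(I+Y^*Y)^{-1/2}u,\qquad X_0^*Y=0,\quad u\in\mathbb U(2),
\]
in which
\[
d\lambda=\frac{(n-1)!\,(n-2)!}{\pi^{2n-4}}\det(I+Y^*Y)^{-n}\,dY\,du .
\]
Restrict $Y$ to the ellipsoid $\|L_{X_0}Y\|_2^2+\eta^2\|Y\|_F^2\le\delta^2$. By interlacing, its volume is at least $\omega_{4n-8}\delta^{4n-8}\eta^8/D(X_0)$. Restrict $u$ to lie within $\epsilon$ of the diagonal unitary matrices, which is a set of measure at least $c\epsilon^2$. For these points $\|Y\|_F\le n^3\epsilon$, so that $\|Y\|_F^2\le\epsilon$ and
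\[
\|\Phi(X)\|_2\le\delta+C\epsilon=\delta(1+C/n),\qquad D(X)\ge cD(X_0).
\]
Consequently, on the event $\kappa_4\le\epsilon$,
\begin{equation}\label{big}
\mathcal I:=\int_\cV 1\{\|\Phi(X)\|_2\le\delta(1+C/n)\}\,D(X)\,d\lambda(X)\gtrsim\Big(\frac n{\pi e}\Big)^{2n}\omega_{4n}\delta^{4n-6}.
\end{equation}

To bound $\E\mathcal I$, fix $X$. The matrices $G_k=U_kX$ are independent and uniform on $\cV$. We can realize $U_k$ as $W_kV_k$, where the $V_k$ are Haar and independent of the $G_k$, and $W_k$ is a unitary matrix that maps $V_kX$ to $G_k$, depends only on these two frames, and satisfies $\operatorname{rank}(W_k-I)\le4$. In the formula for $L_X$, replace $U_kY$ by $V_kY$ and keep the rows $g_{ki}$. This is a perturbation of bounded rank. By interlacing, the resulting determinant $D(G,V)$ satisfies $D(X)\lesssim D(G,V)$.

Next we remove the constraint $G_k^*G_k=I$. A positive definite $2\times 2$ matrix $A$ with equal diagonal entries satisfies
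\begin{equation}\label{cone}
A^{1/2}\sigma A^{1/2}=(\det A)^{1/2}\sigma .
\end{equation}
Replace $G_k$ by $G_kA_k^{1/2}$, and average over Hermitian $A_k$ with $\|A_k-I\|\le n^{-3}$ and $|\tr\sigma A_k|\le\epsilon$. Each $A_k$ ranges over a set of volume $\approx\epsilon$. The replacement changes $D(G,V)$ by a bounded factor, and by \eqref{cone} it preserves the constraint in \eqref{big} up to the value of $C$. In these polar coordinates, Lebesgue measure on $\C^{n\times2}$ is $b_n(\det A)^{n-2}\,dA\,d\lambda$. Integrating a Gaussian shows that $b_n\approx(\pi e/n)^{2n}$. Hence
\[
\E\mathcal I\lesssim\epsilon^{-4}\Big(\frac n{\pi e}\Big)^{8n}\int\E_VD(G,V)\,dG,
\]
where the Lebesgue integral is over the $G\in(\C^{n\times2})^4$ with $\|(w(G_k))_k\|_2\le\delta(1+C/n)$ and $\sum_k\|G_k\|_F^2\le8+1/n$.

Describe each of the $4n$ rows $g$ by $s=|g|^2$, $w=|g_1|^2-|g_2|^2$ and its two phases. Then $dg$ is $\frac{\pi^2}2ds\,dw$ times the uniform probability measure on the phases, and the domain of integration does not involve the phases. The corresponding row of the derivative is $2v_ig\sigma$. Averaged over the phases, its second moment is at most $(s+|w|)\Pi_i$. By Lemma \ref{det} and Cauchy--Schwarz, the average of $D$ over $V$ and the phases is
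\[
\lesssim(27/16)^{2n}\prod_i\big(\sqrt{s_i}+2n^{-3/2}\big).
\]
Bound the indicator of $\sum s_i\le8+1/n$ by $C\prod_ie^{3/2-3ns_i/4}$. The variables $w_i$ then contribute at most $C\omega_{4n}\delta^{4n}$, and each $s_i$ contributes
\[
\frac{\pi^2}2\sqrt{\frac{27}{16}}\int_0^\infty\big(\sqrt s+2n^{-3/2}\big)e^{3/2-3ns/4}\,ds=\frac\pi2\Big(\frac{\pi e}n\Big)^{3/2}\big(1+O(1/n)\big).
\]
Altogether,
\[
\E\mathcal I\lesssim\epsilon^{-4}\Big(\frac n{\pi e}\Big)^{2n}\omega_{4n}\delta^{4n}\Big(\frac\pi2\Big)^{4n}.
\]
Comparing with \eqref{big} and using Markov's inequality proves \eqref{tail}.

\subsection{Consequences for Wright's problem}

Letting $\epsilon\to0$ in \eqref{tail} shows that four Haar bases almost surely determine all pure states when $n$ is large. Probabilistic arguments therefore reach the optimal value $r=4$, which was obtained in \cite{MV} by real algebraic geometry.

The upper bound shows that this uniqueness is of little use in the worst case. By \eqref{red} there are two orthogonal states whose outcome distributions differ by $\lesssim(4/\pi^2)^n$ in each of the four bases. Telling them apart with these observables takes $\gtrsim(\pi^2/4)^n$ copies, even if the observable for each copy is chosen adaptively. With a fifth observable, a bounded number of copies distinguishes any two given orthogonal states.

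\section{Nearly indistinguishable pairs}

We use the second moment method, as was done for the exponentially small optimum of number partitioning in \cite{KKLO}. Overlap integrals for Haar matrices were treated by change of measure and local limit theorems in \cite{DMM}, in a study of weak recovery. Here the overlap density has to be followed down to exponentially small $S$ with the exact power of $\|S\|$, since losing any fixed power would change the rate.

\subsection{The second moment}

We first prove Lemma \ref{crit}. Under $\lambda\otimes\lambda$ the overlap is a $2\times2$ corner of a Haar unitary matrix, whose density on $\{S\succ0\}$ is
\[
f_0(Q)=(1+o(1))(n/\pi)^4(\det S)^{n-4}.
\]
The group $\mathbb U(n)$ acts transitively on the pairs with a given overlap. The average of $\mu\otimes\mu$ over this action therefore has density $K(X,X')=(f/f_0)(X^*X')$ with respect to $\lambda\otimes\lambda$.

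Let $\epsilon=n^{C_1}(4/\pi^2)^n$, with $C_1$ to be chosen, and let $T$ be the operator that averages over balls of radius $\epsilon$ in $\cV$. All these balls have the same measure $\beta\ge(\epsilon/4)^{4n}$. Thus $T$ is a symmetric Markov operator that commutes with $\mathbb U(n)$. Let $F$ be the density of $T\mu$ and put
\[
Z=\int_\cV\prod_{k=1}^4F(U_kX)\,d\lambda(X).
\]
If $Z>0$, then for some $X$ every $U_kX$ is within $\epsilon$ of $\{w=0\}$, and so $\kappa_4\le3\epsilon$. By independence,
\[
\E Z=|\mu|^4,\qquad\E Z^2=\|(T\otimes T)K\|_{L^4}^4 .
\]
Since $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$, it suffices to show that this norm is at most $1+o(1)$. Put $\delta_0=\epsilon/n$ and write $K=K_0+K_1$, where $K_0$ is the part with $\|S\|\le\delta_0^2$.

By 3), the integral of $K_0$ is $m_0\lesssim\delta_0^{3n-15}$. By invariance, $\int K_0(X,X')\,d\lambda(X')=m_0$ for every $X$. Thus $(T\otimes T)K_0$ has integral $m_0$ and is bounded by $m_0/\beta$, which gives
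\[
\|(T\otimes T)K_0\|_{L^4}^4\le m_0^4\beta^{-3}\lesssim(4/n)^{12n}\delta_0^{-60}\to0 .
\]

For $K_1$ we use that $T\otimes T$ is a contraction, and bound $\int f^4f_0^{-3}\,dQ$ over $\|S\|>\delta_0^2$. When $\|Q\|_F\le q$, the integrand is at most $Cn^4e^{-0.1n\|Q\|_F^2}$. After rescaling, 1) and Fatou's lemma bound the contribution of this region by
\[
\int\pi^{-4}e^{-\|Q\|_F^2}\,dQ+o(1)=1+o(1).
\]
When $\|Q\|_F>q$ and $\|S\|>n^{-5}$, the integrand is $\lesssim e^{-4cn}\|S\|^{-6}$ by 2), and so contributes $o(1)$.

In the remaining region, consider a shell $\delta^2/4<\|S\|\le\delta^2$. By 3) the integrand is $\lesssim(2/\pi)^{4n}\delta^{-12}$ there. Write $Q=u(I-S)^{1/2}$ with $u$ unitary. The matrix $S$ has four real coordinates and $\cN$ has codimension two in $\mathbb U(2)$, so the support of $f$ in the shell has volume $\lesssim\delta^8\cdot\delta^2$. Summing over dyadic $\delta\ge\delta_0$, we get a contribution $\lesssim(2/\pi)^{4n}\delta_0^{-2}$. This tends to zero if $C_1$ is large enough, which proves Lemma \ref{crit}.

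\subsection{Gaussian integrals over the cone}

Let $\cH$ denote three-dimensional surface measure, and define a probability measure on $\cC$ by
\[
d\nu=c_\nu e^{-3|g|^2/4}\,d\cH,\qquad c_\nu^{-1}=\frac\pi2\Big(\frac{4\pi}3\Big)^{3/2}.
\]
Under $\nu$ the two phases are independent and uniform, and $\E g^*g=I$. For $y\ge0$ define
\[
\vartheta(y)=e^{-2y^2}\sum_{k\ge0}\frac{(2y^2)^k}{k!}\prod_{j=1}^k\Big(1-\frac1{4j^2}\Big).
\]
This is a Poisson average of the partial Wallis products, which decrease to $2/\pi$ with error $O(1/(k+1))$. Hence $\vartheta$ is strictly decreasing, $\vartheta(0)=1$, and
\begin{equation}\label{wallis}
\vartheta(y)\le\frac2\pi\big(1+Cy^{-2}\big).
\end{equation}
The function $\frac\pi2\vartheta$ is a Gaussian area of the minimal cone $\cC$ in the sense of \cite{CM}, and the bound $\vartheta\le1$ is an instance of the monotonicity formula. We need a version for Gaussians that are not isotropic.

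For a positive definite $2\times2$ matrix $\Sigma$, put
\[
B=\frac{\sqrt3}2\Sigma^{-1/2},\qquad s_*=\sqrt{(\tr\Sigma/2)^2-|\Sigma_{12}|^2},\qquad a(g)=\frac{g\sigma\Sigma\sigma g^*}{|g|^2}.
\]
The eigenvalues of $\Sigma^{1/2}\sigma\Sigma^{1/2}$ have product $-\det\Sigma$ and difference $2s_*$. So for a suitable unitary $u$, the map $g\mapsto gBu$ takes $\cC$ onto
\[
\cC_\alpha=\{\rho\,(e^{\ii\theta_1}\cos\alpha,\ e^{\ii\theta_2}\sin\alpha):\rho\ge0\},\qquad\text{where }\sin2\alpha=\frac{\sqrt{\det\Sigma}}{s_*}.
\]

\begin{lemma}\label{gauss}
Let $m\in\C^2$ and $y=mBu$. Then
\[
c_\nu\int_\cC e^{-|(g-m)B|^2}\sqrt{a(g)}\,d\cH(g)\le\min\Big\{(\det\Sigma)^{3/4}\sqrt{s_*\,\vartheta(|y_1|)\,\vartheta(|y_2|)},\ \ C\det\Sigma\Big\}.
\]
\end{lemma}

The unit normal to $\cC$ at $g$ is $g\sigma/|g|$, so the map $g\mapsto gBu$ multiplies area by $(3/4)^{3/2}\sqrt{a(g)}/\det\Sigma$. The left side therefore equals
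\[
2\pi^{-5/2}\det\Sigma\int_{\cC_\alpha}e^{-|h-y|^2}\,d\cH(h).
\]
By Crofton's formula, a quadric in $\R^4$ has area at most $Ct^3$ in any ball of radius $t$. This gives the second bound.

For the first, let $E(\rho,b)=e^{-\rho^2-b^2}I_0(2\rho b)$, where $I_0$ is the modified Bessel function. Integrating over the phases, applying Cauchy--Schwarz and rescaling each factor, we find
\begin{align*}
\int_{\cC_\alpha}e^{-|h-y|^2}\,d\cH&=4\pi^2\cos\alpha\sin\alpha\int_0^\infty\rho^2E(\rho\cos\alpha,|y_1|)\,E(\rho\sin\alpha,|y_2|)\,d\rho\\
&\le\frac{4\pi^2}{\sqrt{\cos\alpha\sin\alpha}}\prod_{j=1}^2\Big(\int_0^\infty\rho^2E(\rho,|y_j|)^2\,d\rho\Big)^{1/2}.
\end{align*}
In terms of rising factorials, $I_0(x)^2=\sum_k(\frac12)_k\,x^{2k}/(k!)^3$. Termwise integration gives
\[
\int_0^\infty\rho^2E(\rho,b)^2\,d\rho=\frac{\sqrt\pi}{8\sqrt2}\,e^{-2b^2}\sum_k\frac{(\frac12)_k(\frac32)_k}{(k!)^2}\frac{(2b^2)^k}{k!}=\frac{\sqrt\pi}{8\sqrt2}\,\vartheta(b).
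\]
Substituting the value of $\sin2\alpha$ proves the lemma.

\subsection{Sums over a bounded number of rows}

To pass from integrals to densities we will set aside $\ell=180$ rows. Call $g_1,\dots,g_\ell\in\cC$ \emph{spread} if sixty of them lie within distance $1/100$ of each of the three points $(1,e^{2\pi\ii j/3})$. For $g\in\cC$, the matrix $g^*g$ lies in the three-dimensional space of Hermitian matrices with equal diagonal entries. Densities of sums of such matrices are taken in that space.

\begin{lemma}\label{few}
There are absolute constants $C$ and $t_0>0$ for which the following hold.

a) If $g_i,g_i'$ are independent with law $\nu$, then $\sum_{i\le\ell}(g_i^*g_i,\ g_i'^*g_i',\ g_i^*g_i')\in\R^{14}$ has a bounded density.

b) Fix spread $g_1,\dots,g_\ell$, and consider the map
\[
\cC^\ell\ni(g_i')_i\longmapsto(P,N)=\sum_{i\le\ell}(g_i^*g_i',\ g_i'^*g_i')\in\R^{11}.
\]
For $t\ge1$, the image of $\cH^{\otimes\ell}$ restricted to $\{\max_i|g_i'|\le t\}$ has density at most $Ct^{3\ell}$.

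c) If $M\in\C^{2\times2}$ has singular values in $[\frac12,2]$ and $t\le t_0$, the image under the same map of $\cH^{\otimes\ell}$ restricted to $\{\max_i|g_i'-g_iM|\le t\}$ has density at most $Ct^{3\ell-15}$.
\end{lemma}

We use the following van der Corput estimate \cite[Proposition 2.1]{SW}. For a real polynomial $p$ of degree at most $d$ on a fixed cube,
\[
\Big|\int e^{\ii p}\Big|\le C\|p\|^{-1/d},
\]
where $\|p\|$ is the sum of the absolute values of the nonconstant coefficients. Let $p_1,\dots,p_\ell$ be polynomial maps of degree at most four from a cube to a space of dimension at most fourteen. Suppose that for each unit vector $\xi$, at least sixty of them satisfy $\|\xi\cdot p_i\|\ge c$. Then the sum of the $p_i$ at independent uniform points has characteristic function $O(|\xi|^{-15})$, and hence a bounded density. In each part we check this hypothesis.

The unit ball of $\cC$ is covered by the two charts
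\[
(z,d)\mapsto z\,(1,\pm1)(I+\ii d\sigma),\qquad z\in\C,\ d\in\R,
\]
with $(z,d)$ in a fixed cube and with bounded area element. In a), a linear functional of one summand has the form
\[
g\Theta g^*+g'\Theta'g'^*+\re\langle g\Xi,g'\rangle,
\]
where $\Theta,\Theta'$ are Hermitian with equal diagonal entries. By homogeneity in $z$ and $z'$, it is constant on a product of charts only if $\Theta=\Theta'=\Xi=0$. So surface measure on the unit balls has an image with bounded density. By scaling, on balls of radius $j$ the bound is polynomial in $j$. Summing over integers $j\geq1$ against the Gaussian weights $e^{-3(j-1)^2/4}$ proves a).

In b), the functional $g'\Theta'g'^*+\re\langle g_i\Xi,g'\rangle$ is constant on a chart only if $\Theta'=0$ and $g_i\Xi=0$. If this holds for one index from each group of sixty, then $\Xi=0$. By compactness, for each unit functional all members of some group have $\|\xi\cdot p_i\|\ge c$. Scaling gives b).

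In c), we may assume that there are $h_i\in\cC$ with $|h_i-g_iM|\le t$. The relevant part of $\cC$ is covered by the chart
\[
g_i'=(1+tz)\,h_i(I+\ii td\sigma),
\]
with $(z,d)$ in a fixed cube and area element at most $Ct^3$. Put
\[
e_i=\frac{g_i'-g_iM}t=e_i^0+zh_i+\ii d\,h_i\sigma+\ii tzd\,h_i\sigma,\qquad|e_i^0|\le1 .
\]
Let $\Pi$ be the projection of $\C^{2\times2}$ onto the real orthogonal complement of $M\sigma$, and consider the linear map
\[
(P,N)\longmapsto\big(t^{-1}\Pi P,\ t^{-2}(N-M^*P-P^*M)\big)\in\R^7\times\R^4 .
\]
An element of its kernel has $P=sM\sigma$ with $s$ real and $0=\tr\sigma N=2s\tr M^*M$, so the map is invertible. Its determinant is $O(t^{-15})$, and up to a translation it takes our sum to $\sum_i(\Pi(g_i^*e_i),\,e_i^*e_i)$. It remains to check the hypothesis for the functionals
\[
e_i\Theta e_i^*+\re\langle g_i\Xi,e_i\rangle,\qquad\Theta=\Theta^*,\quad\Xi\perp M\sigma .
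\]
All parameters range over a compact set. It is therefore enough to show that at $t=0$ a nonzero functional cannot be constant for one index from each group.

At $t=0$ the vector $e_i$ ranges over an open subset of a real affine hyperplane with normal $g_iM\sigma$. A nonzero Hermitian form on $\C^2$ is definite on some complex line, so it cannot vanish on a real hyperplane. Constancy thus forces $\Theta=0$, and then $g_i\Xi=s_ig_iM\sigma$ with $s_i$ real. The matrix $\Xi(M\sigma)^{-1}$ has three pairwise independent left eigenvectors with real eigenvalues, so it is a real scalar. Since $\Xi\perp M\sigma$, we get $\Xi=0$. This proves c).

\subsection{The measure $\mu$}

Let $\Gamma\in\C^{n\times2}$ have independent rows with law $\nu$, and put
\[
A=\frac1n\Gamma^*\Gamma,\qquad G=\frac1{\sqrt n}\Gamma A^{-1/2}\in\cV .
\]
The diagonal entries of $A$, and hence of $A^{-1}$, are equal. So $w(G)=0$ by \eqref{cone}. Let $\varphi_i$ be the difference of the two phases in the $i$th row of $\Gamma$. Fix $R>0$ and call $\Gamma$ \emph{good} if

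(i) $\|A-I\|\le R/\sqrt n$;

(ii) $|\sum_ie^{\ii j\varphi_i}|\le Rj\sqrt n$ for every integer $j\ge1$;

(iii) every row has norm at least $1/n$, and the empirical law of the rows is within Prokhorov distance $\tau_n$ of $\nu$.

If $\tau_n\to0$ slowly enough, Chebyshev's inequality and the law of large numbers show that $\Gamma$ is good with probability at least $1-C/R^2-o(1)$, with $C$ absolute. Let $\mu$ be the law of $G$ restricted to this event, without renormalization.

We now verify the three properties in Lemma \ref{crit}. Constants may depend on $R$, but the exponents hidden in $\lesssim$ will not. Primes refer to an independent copy.

\subsection{Behavior of $f$ near the origin}

Let $P=\Gamma^*\Gamma'=nA^{1/2}QA'^{1/2}$. The vector
\[
\big(\sqrt n(A-I),\ \sqrt n(A'-I),\ P/\sqrt n\big)
\]
is a normalized sum of $n$ centered iid vectors. The local limit theorem \cite[Theorem 19.1]{BR} states that if the summands have finite variance and some convolution power has a bounded density, then the density $p_n$ of the normalized sum converges uniformly to the Gaussian density. It applies by Lemma \ref{few} a). By the invariance of $\nu$ under phases, the last component of the limit is a standard complex Gaussian matrix, independent of the other two.

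For the tail, fix a value of $P$ and split the rows into twenty blocks of nearly equal size. Some block contributes at most $\|P\|_F/20$ in the direction of $P$, so the other blocks contribute at least $0.95\|P\|_F$. The normalized sum over any one block has a density bounded uniformly in $n$. The contribution of one row in a unit direction has mean zero, variance $1/2$ and a uniformly bounded exponential moment. Summing over the choice of the block and applying Chernoff's bound to the others, we get
\[
p_n\le C\exp\big(-0.85\,\|P\|_F^2/n\big)\qquad\text{for }\|P\|_F\le2qn,
\]
if $q$ is a small enough constant.

Now change variables from $P/\sqrt n$ to $\sqrt nQ$. By (i) this linear map tends to the identity uniformly, and the first two components range over a bounded set. Integrating over them gives both assertions of property 1).

\subsection{Behavior of $f$ away from the origin}

Fix a good $\Gamma$ and let $g_i\in\cC$ be the rows of $\sqrt nG$. By (i) and (iii) we may renumber them so that $g_1,\dots,g_\ell$ are spread.

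We begin with the support condition in 3). The rows of $\sqrt nG'$ lie on $\cC$, and $\|G'-GQ\|_F^2=\tr S$. So if $\|S\|\le n^{-5}$, then
\[
|g_iQ\sigma Q^*g_i^*|\le C\sqrt{n\|S\|}\qquad(i\le\ell).
\]
Three matrices $g_i^*g_i$, one from each group, form a well-conditioned basis of the Hermitian matrices orthogonal to $\sigma$. Hence $Q\sigma Q^*$ is within $C\sqrt{n\|S\|}$ of a multiple of $\sigma$. Since $Q$ is within $\|S\|$ of a unitary matrix, it is within $C\sqrt{n\|S\|}$ of $\cN$.

For the density bounds, let $g_i'$ be the rows of $\Gamma'$ and put
\[
M=\frac1n\sum_ig_i^*g_i'=QA'^{1/2},\qquad\Sigma=A'-M^*M=A'^{1/2}SA'^{1/2}.
\]
Let $p(M,A')$ be the density of $(M,A')$ on the event that $\Gamma'$ is good. By (i) it suffices to prove the bounds in 2) and 3) for $p$, uniformly in $\Gamma$ and $A'$.

Fix $(M,A')$, define $B,s_*,a,u$ from $\Sigma$ as before, and let $\chi$ be the condition number of $\Sigma$. Every $\Gamma'$ with these values of $(M,A')$ satisfies $\sum_i(g_i'-g_iM)^*(g_i'-g_iM)=n\Sigma$. In particular
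\begin{equation}\label{fibre}
\sum_i|(g_i'-g_iM)B|^2=\frac{3n}2,\qquad|g_i'-g_iM|<t:=2\sqrt{n\tr\Sigma}.
\end{equation}
Let $a_0$ be the infimum of $\prod_{i>\ell}\sqrt{a(g_i')}$ over good $\Gamma'$. For good $\Gamma'$ satisfying \eqref{fibre}, the density $c_\nu^ne^{-\frac{3n}4\tr A'}$ of $\nu^{\otimes n}$ is at most
\[
Ca_0^{-1}e^{\frac{3n}2-\frac{3n}4\tr A'}\ \prod_{i\le\ell}1\{|g_i'-g_iM|\le t\}\ \prod_{i>\ell}c_\nu e^{-|(g_i'-g_iM)B|^2}\sqrt{a(g_i')}.
\]
The same bound, with a larger $C$, holds for good $\Gamma'$ in the preimage of a small neighborhood of $(M,A')$. We integrate it over this preimage, starting with the first $\ell$ rows, and then shrink the neighborhood.

The first $\ell$ rows contribute a density $\lesssim\|\Sigma\|^{(3\ell-15)/2}$. For $t\le t_0$ this is Lemma \ref{few} c). For $t>t_0$ it follows from Lemma \ref{few} b), since then $\|\Sigma\|\ge c/n$ and these rows have norm at most $C\sqrt n$. Each remaining row is bounded by Lemma \ref{gauss}, with $y_i=g_iMBu$. Finally,
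\[
e^{\frac{3n}2-\frac{3n}4\tr A'}(\det A')^{3n/4}\le1,\qquad\frac{\|\Sigma\|^{3\ell/2}}{(\det\Sigma)^{3\ell/4}}=\chi^{3\ell/4}.
\]
We conclude that
\begin{equation}\label{master}
p(M,A')\lesssim(\det S)^{3n/4}\|S\|^{-15/2}\,\chi^{3\ell/4}\min\{\Lambda_1,\Lambda_2\},
\end{equation}
where
\[
\Lambda_1=\frac{s_*^{(n-\ell)/2}}{a_0}\prod_{i>\ell}\sqrt{\vartheta(|y_{i1}|)\,\vartheta(|y_{i2}|)},\qquad\Lambda_2=\frac{C^n(\det\Sigma)^{(n-\ell)/4}}{a_0}.
\]
To estimate $a_0$, note that a point $g\in\cC$ with phase difference $\varphi$ has
\begin{equation}\label{poisson}
a(g)=\tfrac12\tr\Sigma-\re(\Sigma_{12}e^{\ii\varphi})=s_*\frac{|1-\zeta e^{\ii\varphi}|^2}{1-|\zeta|^2},
\end{equation}
where $|\zeta|<1$ is determined by $\zeta/(1+|\zeta|^2)=\Sigma_{12}/\tr\Sigma$.

Suppose first that $\chi\ge\chi_0$, for a large constant $\chi_0$. We always have $a(g)\ge\chi^{-1/2}\sqrt{\det\Sigma}$. By \eqref{poisson}, $a(g)\ge c\chi^{1/2}\sqrt{\det\Sigma}$ when $\varphi$ is outside a certain arc of length one, and by (iii) this applies to at least three quarters of the rows $i>\ell$. Hence
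\[
\chi^{3\ell/4}\Lambda_2\le C^n\chi^{3\ell/4-(n-\ell)/8}\le(2/\pi)^n
\]
if $\chi_0$ is large enough. In this case \eqref{master} gives both 2) and 3).

Suppose now that $\chi<\chi_0$. Then $|\zeta|\le1-c$ and $\sin2\alpha\ge c$. Expanding the logarithm of \eqref{poisson} in powers of $\zeta$ and using (ii), we have
\[
\sum_{i=1}^n\log\frac{a(g_i')}{s_*}\ge n|\zeta|^2-\frac{2R\sqrt n\,|\zeta|}{1-|\zeta|}\ge-\frac{R^2}{(1-|\zeta|)^2}.
\]
Each term of the sum is bounded, so removing $\ell$ of them gives $a_0\ge cs_*^{(n-\ell)/2}$. Therefore
\[
\chi^{3\ell/4}\Lambda_1\le C\prod_{i>\ell}\sqrt{\vartheta(|y_{i1}|)\,\vartheta(|y_{i2}|)}.
\]

Let $\|Q\|_F>q$. Since $\nu$ gives no mass to any complex line, (iii) and compactness show that a fixed fraction of the rows have $|g_iQ|\ge c$, and hence $|y_i|\ge c'$. As $\vartheta$ decreases strictly from $1$, the product is at most $e^{-cn}$. This is property 2).

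Let $\|S\|\le n^{-5}$. Then $|y_i|\ge cn^{3/2}$ for every $i$, by (iii). We may assume $p(M,A')>0$, in which case \eqref{fibre} puts each $y_i$ within $\sqrt{3n/2}$ of $\cC_\alpha$. Since $\sin2\alpha\ge c$, both coordinates of $y_i$ have modulus at least $c'n^{3/2}$. By \eqref{wallis} the product is at most $C(2/\pi)^n$. This is property 3).

Lemma \ref{crit} now gives $\kappa_4\le n^C(4/\pi^2)^n$ with probability at least $1-O(R^{-2})-o(1)$, where $C$ does not depend on $R$. Letting $R\to\infty$ finishes the proof of Theorem \ref{main}.

\section{Discussion}

For Haar distributed observables, uniqueness of pure states begins at four and stability with a constant independent of the dimension begins at five. At four, the RIP-1 constant is $(4/\pi^2)^n$ up to a polynomial factor. These statements concern the measurements themselves and do not assert that PhaseLift succeeds with five observables. We have not determined the polynomial factor or the best constant $c$. The theorem also leaves open whether some specially designed quadruple of bases has an RIP-1 constant bounded below independently of $n$.

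\end{document}
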